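# A Discounted-Cost Flexible Manufacturing and Operator Scheduling Model without Stockouts: Its Value and the Order of Its Setup Loss by Nested Deconvexification Over Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The discounted-cost, continuous-time scheduling model of Eaves and Rothblum is studied with inventories that start at zero and must be nonnegative at every instant. Its optimal value over piecewise continuous policies is shown to be that of a linear program. Suppose further that each change of operator assignment costs $\kappa$ and halts production for a time $\sigma$. For fixed data, as $\eta=\kappa+\sigma$ tends to zero, the resulting loss is zero, or of exact order $\eta\ln(1/\eta)$, or of exact order $\eta^{d/(d+1)}$, where $d$ is a positive integer not exceeding the number of goods. Every case and every $d$ occurs, and a nested deconvexification over time attains the optimal order. For rational data, the value, the case and $d$ are computable in polynomial time when the assignments are listed explicitly. When they are given by a unimodular system, computing the value is NP-hard.

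## 1. *Introduction*

Eaves and Rothblum [1988, 1989] introduced deconvexification over time for average-cost flexible manufacturing and operator scheduling, and Eaves and Rothblum [1990] carried it over to discounted costs. In the discounted model, called FMOS, inventories may never be negative. The main result of the 1990 paper, its Theorem 4.4, gives an optimal policy for a relaxation in which stock is checked only at the ends of periods. That policy may run short inside a period, and the relaxation has no inventory costs, setup charges or setup times. FMOS itself is left open there, apart from one example. The purpose of the present paper is to treat FMOS without relaxation, and to find the exact order of the loss caused by small setups.

**Definition of FMOS with Setups:**

A plant with no initial stock has finitely many ways of assigning operators to activities. The current assignment bounds the rates of the activities, which consume and produce divisible goods in fixed proportions. No inventory may ever be negative. Costs are linear in the assignments, the rates and the inventories. Each change of assignment incurs a charge $\kappa\ge0$ and stops all activities for a time $\sigma\ge0$. Total discounted cost is to be minimized over piecewise continuous schedules. FMOS is the case $\kappa=\sigma=0$. ⊗

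**Buy-Sell Example for FMOS:**

In the example of Eaves and Rothblum [1990], a trader alternates between buying a commodity at 1 and selling it at 2, each at unit rate. Short alternations reduce the interest lost on stock, but they require many setups. With $N$ setups per unit time the loss is of order $1/N+\kappa N$, which suggests the square-root law of Harris [1913]. ⊗

We first show that the value of FMOS is that of a linear program restricted to the goods that can be obtained from an empty plant (Theorem 4.4). The main result, Theorem 5.4, then places every instance in exactly one of three classes. In the table the data are fixed, $N\to\infty$, and $\eta=\kappa+\sigma\to0$.

| Class | Least loss with discounted number of setups at most $N$ | Loss due to setup charges and times |
|---|---|---|
| A stationary policy is optimal | $0$ | $0$ |
| Infinite depth, no stationary optimum | $e^{-\Theta(N)}$ | $\Theta(\eta\ln(1/\eta))$ |
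| Finite depth $d$ | $\Theta(N^{-d})$ | $\Theta(\eta^{d/(d+1)})$ |

The *depth* is found by solving a sequence of linear programs. FMOS has an optimal policy only in the first class. The square-root law is the case $d=1$. Larger depths arise because a small buffer, turned over $N$ times, can build a buffer $N$ times as large, which in turn supports longer production runs.

Several ingredients come from earlier work. Buffer inventories appear in Eaves and Rothblum [1988]. Alur, Trivedi and Wojtczak [2012] solve average-cost scheduling of constant-rate multi-mode systems by linear programming, and they find by iteration the modes that can be used from a boundary state. Fraca and Haddad [2015] use a similar iteration for continuous Petri nets. Lemmas 3.1, 3.2 and 4.1, and hence the formula for the value, adapt these ideas. Mousa, Schewe and Wojtczak [2017] add switching costs to multi-mode systems and study the complexity of optimization when those costs are fixed. Upper bounds on the error from limited switching in nonlinear control are given by Sager, Bock and Diehl [2012] and by Caponigro, Ghezzi, Piccoli and Trélat [2018].

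The closest precedent for the form of the classification is in Brázdil et al. [2018] and Zuleger [2020]. They use iterated linear programs and Farkas' lemma to bound the run lengths of vector addition systems with states, and Zuleger proves that growth is an integer power or at least exponential. We borrow that strategy. Their problem has no costs or discounting. Here, holding a valuable buffer costs its size times its lifetime, so some buffers must be liquidated after use, and two different operators on sets of goods are needed to identify the exponent. To our knowledge the classification, with its matching bounds, is new.

Section 2 formulates the dynamic programs, and Section 3 introduces the linear programs and the depth. Policies are constructed in Section 4. Section 5 proves the lower bounds and the main theorem. Section 6 determines the possible depths, and Section 7 discusses computation and limitations.

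## 2. *Dynamic Programming Formulations*

We keep the notation of Eaves and Rothblum [1990].

**Data**

We are given $\rho>0$, row vectors $a\in\mathbb R^{1\times k}$ and $b\in\mathbb R^{1\times n}$, matrices $C\in\mathbb R^{n\times k}$ and $D\in\mathbb R^{m\times n}$, and a nonempty finite set $E\subset\mathbb R^k$ of assignments with $Cx\ge0$ for $x\in E$. (The 1990 report misprints the last condition as $Dx\geq0$.) The set of goods is $M=\{1,\dots,m\}$. ⊗

We write $f=O(g)$ if $f\le Kg$ for a constant $K$ that depends only on the data, and $f=\Theta(g)$ if also $g=O(f)$. The letters $K$ and $\delta$ denote positive constants of this kind, which may change from line to line. Fix $L\ge1$ with $|(Dy)_i|\le L$ for all $i$ whenever $x\in E$ and $0\le y\le Cx$.

**Policy**

A *policy* is a function $\pi=(x(\cdot),y(\cdot))$ from $\mathbb R_+$ to $\mathbb R^k\times\mathbb R^n$ that is continuous on each interval $(t(s),t(s+1)]$, for some sequence $0=t(0)<t(1)<\cdots$ tending to infinity. Its inventory and objective value are
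$$z(t)\equiv\int_0^tDy(\tau)\,d\tau,\qquad V_\pi\equiv\int_0^\infty e^{-\rho t}[ax(t)+by(t)]\,dt.\quad\otimes$$

**Definition of DP:**

$$V_{DP}\equiv\inf_\pi V_\pi\quad\text{subject to}\quad x(t)\in E,\quad 0\le y(t)\le Cx(t),\quad z(t)\ge0\quad\text{for all }t.$$
A policy that meets these constraints is a *policy for DP*. ⊗

DP formulates FMOS. As Eaves and Rothblum observe, an inventory cost rate $b'z(t)$ is included by replacing $b$ with $b+\rho^{-1}b'D$.

Since $E$ is finite, $x(\cdot)$ is constant on each interval $(t(s),t(s+1)]$. Its discontinuities at positive times are the *setup epochs*. Let $S_\pi$ be the sum of $e^{-\rho t}$ over these epochs, and let $N_\pi$ be one plus the number of them in $(0,2)$. Then $N_\pi$ is finite and
$$N_\pi\le1+e^{2\rho}S_\pi.\tag{2.1}$$
The least loss under a setup budget is
$$\Gamma(N)\equiv\inf\{V_\pi-V_{DP}:\ \pi\text{ is a policy for DP},\ S_\pi\le N\}.$$

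**Definition of DP($\kappa,\sigma$):**

Let $\kappa,\sigma\ge0$. A *policy for* DP($\kappa,\sigma$) is a policy for DP such that, for every setup epoch $t$, $x(\cdot)$ is constant and $y(\cdot)=0$ on $(t,t+\sigma]$. The infimum of $V_\pi+\kappa S_\pi$ over these policies is denoted by $V(\kappa,\sigma)$, with $0\cdot\infty=0$. ⊗

**Buy-Sell Example for DP:**

Here $\rho=1/5$, $a=0$, $b=(1,-2)$, $D=(1,-1)$, $C$ is the identity, and $E$ consists of the two unit vectors. ⊗

## 3. *Auxiliary Programs*

We begin with two programs from the 1990 paper.

**Definition of LP and IP:**

$$V_{LP}\equiv\min\{\rho^{-1}(ax+by):\ x\in\operatorname{conv}(E),\ 0\le y\le Cx,\ Dy\ge0\}.$$
IP is the same program with $x\in E$, and its value is $V_{IP}$. ⊗

The feasible solutions of IP are the stationary policies for DP, so $V_{IP}\ge V_{DP}$. LP may use goods that no policy can produce, and we identify these next.

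**Obtainable Goods**

Let $G_0=\emptyset$. Form $G_{j+1}$ by adding to $G_j$ every good $i$ that has a *witness*, that is, a pair $x\in E$, $0\le y\le Cx$ with $(Dy)_i>0$ and $(Dy)_l\ge0$ for all $l\notin G_j$. The sequence is constant from $G_m$ on. Put $G\equiv G_m$. ⊗

**Lemma 3.1.**

Every policy for DP has $z_i(t)=0$ for all $i\notin G$ and all $t$.

**Proof.**

Suppose that this holds up to $t(s)$, and let $t\in(t(s),t(s+1)]$. The assignment has a constant value $x$ on $(t(s),t]$, so the average $\bar y$ of $y(\cdot)$ over that interval satisfies $0\le\bar y\le Cx$. For $l\notin G$ we have $(t-t(s))(D\bar y)_l=z_l(t)\ge0$. If one of these numbers were positive, $(x,\bar y)$ would be a witness for a good outside $G$. Induction on $s$ completes the proof. ⊗

A *step* consists of holding a pair $x\in E$, $0\le y\le Cx$ for a positive length of time.

**Lemma 3.2.**

For each $h>0$ there is a sequence of at most $m$ steps, of total duration $O(h)$, which starts from zero inventory, keeps the inventory nonnegative, and ends with $z_i\ge h$ for all $i\in G$.

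**Proof.**

Take the goods of $G$ in their order of entry. The witness of a good depletes only goods that entered earlier. If those are in positive supply, holding the witness briefly keeps them so and makes the new good positive. This gives a fixed sequence that ends with all goods of $G$ positive. Now multiply all its durations by a suitable constant times $h$. ⊗

We call this sequence *priming to level $h$*.

**Plans**

For $H\subseteq M$, let $P(H)$ be the polyhedral cone of all $u=(\lambda_x,y_x)_{x\in E}$ satisfying
$$\lambda_x\ge0,\qquad0\le y_x\le\lambda_xCx\qquad(x\in E),\tag{3.1}$$
$$(Dy_x)_i=0\qquad(x\in E,\ i\notin H).\tag{3.2}$$
Its elements are *plans*. The *duration*, *cost* and *net output* of $u$ are the linear functions
$$|u|\equiv\sum_x\lambda_x,\qquad c(u)\equiv\sum_x(\lambda_xax+by_x),\qquad v(u)\equiv\sum_xDy_x.$$
The *block* $u^x$ is the plan obtained by setting to zero all components of $u$ other than $(\lambda_x,y_x)$. ⊗

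Only the zero plan has duration zero. Note that (3.2) forbids each single assignment to move a good outside $H$.

Given a policy for DP and times $s\le t$, let $u[s,t]$ be the plan in which $\lambda_x$ is the time spent under $x$ during $[s,t]$, and $y_x$ is the integral of $y(\cdot)$ over that time. It has duration $t-s$ and net output $z(t)-z(s)$. By Lemma 3.1 it lies in $P(G)$.

**Definition of LP($H$):**

$$V_{LP}(H)\equiv\min\{\rho^{-1}c(u):\ u\in P(H),\ |u|=1,\ v(u)\ge0\}.\quad\otimes$$

The feasible set is compact, and it is nonempty because all $y_x$ may be zero.

**Lemma 3.3.**

$V_{LP}(M)=V_{LP}$.

**Proof.**

A feasible $u$ gives the feasible solution $(\sum\lambda_xx,\sum y_x)$ of LP, with the same value. Conversely, let $(\bar x,\bar y)$ be feasible for LP, and write $\bar x$ as a convex combination $\sum\lambda_xx$. Set $(y_x)_l=\lambda_x(Cx)_l\,\bar y_l/(C\bar x)_l$, or zero if $(C\bar x)_l=0$. The resulting plan is feasible for LP($M$) and has the same value. ⊗

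Put $\gamma\equiv\rho V_{LP}(G)$. Linear programming duality, applied to the constraints $v(u)\ge0$ of LP($G$), gives a row vector of prices $p\ge0$ such that
$$r(u)\equiv c(u)-\gamma|u|-pv(u)\ge0\quad\text{for all }u\in P(G).\tag{3.3}$$
Call $u\in P(G)$ *efficient* if $v(u)\ge0$ and $c(u)\le\gamma|u|$. By (3.3), this is equivalent to
$$v(u)\ge0,\qquad r(u)=0,\qquad pv(u)=0.\tag{3.4}$$
The nonzero efficient plans are the positive multiples of the optimal solutions of LP($G$).

For a policy $\pi$ for DP, define
$$\varepsilon_\pi\equiv V_\pi-V_{LP}(G),\qquad r_\pi(t)\equiv ax(t)+by(t)-\gamma-pDy(t).$$

**Lemma 3.4.**

Every policy for DP has $r_\pi\ge0$ almost everywhere, and
$$\varepsilon_\pi=\int_0^\infty e^{-\rho t}[r_\pi(t)+\rho\,pz(t)]\,dt\ \ge\ 0.\tag{3.5}$$

**Proof.**

The integral of $r_\pi$ over any interval $[s,t]$ is $r(u[s,t])\ge0$. Since $z(0)=0$ and $z$ grows at most linearly, integration by parts gives $\int_0^\infty e^{-\rho t}pDy(t)\,dt=\rho\int_0^\infty e^{-\rho t}pz(t)\,dt$. This yields (3.5). ⊗

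**Definition of the Depth:**

Call $H\subseteq G$ *sufficient* if $V_{LP}(H)=V_{LP}(G)$, that is, if $P(H)$ contains a nonzero efficient plan. For $H\subseteq G$ put
$$Q(H)\equiv\{i:\ v_i(e)>0\text{ for some efficient }e\in P(H)\},$$
$$T(H)\equiv\{i:\ v_i(f)>0\text{ for some }f,g\in P(H)\text{ with }v(f)\ge0\text{ and }f+g\text{ efficient}\}.$$
With exponents denoting iteration, let
$$H_j\equiv Q^{\lfloor j/2\rfloor}\,T^{\lfloor(j-1)/2\rfloor}\,G,\qquad j=1,2,\dots$$
The *depth* is $d\equiv\sup\{j:H_j\text{ is sufficient}\}$. ⊗

The sequence begins $G,\ QG,\ QTG,\ Q^2TG,\ Q^2T^2G$. Goods in $Q(H)$ can be accumulated permanently by an efficient plan. Goods in $T(H)$ can be accumulated temporarily by a part $f$ of an efficient plan, whose other part $g$ is run later.

Both operators are monotone, and $Q(H)\subseteq T(H)\subseteq H$. Hence $H_1\supseteq H_2\supseteq\cdots$. The set $G$ is sufficient, as is any subset of $G$ that contains a sufficient set. Thus $d\ge1$. By (3.4),
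$$p_i=0\quad\text{for }i\in Q(H).\tag{3.6}$$

By adding and scaling the plans in the definitions, we fix for each sufficient $H$ three plans $e_H,f_H,g_H\in P(H)$ such that:

- $e_H$ is nonzero and efficient, and $v_i(e_H)\ge1$ for $i\in Q(H)$;
- $f_H+g_H$ is efficient, $v(f_H)\ge0$, and $v_i(f_H)\ge1$ for $i\in T(H)$.

By (3.3) and (3.4), $r$ vanishes on these plans and on all their blocks. Let $\mu$ be the largest duration of any of them.

**Lemma 3.5.**

The depth is infinite if and only if some sufficient set $B$ has $Q(B)=B$.

**Proof.**

Such a $B$ also has $T(B)=B$, so monotonicity gives $B\subseteq H_j$ for all $j$. Conversely, the decreasing sequence $Q^jG$ is constant from $B=Q^mG$ on. This set contains $H_{2m}$, so it is sufficient when $d=\infty$. ⊗

**Buy-Sell Example for LP($H$):**

We have $G=\{1\}$, $V_{LP}(G)=-2.5$ and $p=1.5$. Efficient plans buy and sell equal amounts, so $Q(G)=\emptyset$. Since $V_{LP}(\emptyset)=0$, the depth is 1. ⊗

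## 4. *Solving the Dynamic Program*

To *execute* a plan $u$ in $q$ rounds is to repeat the following $q$ times: for each $x$ with $\lambda_x>0$, in a fixed order, hold $(x,y_x/\lambda_x)$ for time $\lambda_x/q$. This takes time $|u|$ and at most $q|E|$ steps.

**Lemma 4.1.**

Let $u\in P(H)$ be executed in $q$ rounds from an inventory $z\ge0$. Then the final inventory is $z+v(u)$, and goods outside $H$ do not move. At all times the inventory is within $L|u|/q$, in each coordinate, of a point on the segment from $z$ to $z+v(u)$. In particular, it stays nonnegative if both ends of the segment are at least $h>0$ on $H$ and $q\ge L|u|/h$.

**Proof.**

After $l$ rounds the inventory is $z+(l/q)v(u)$. A round lasts $|u|/q$, and each coordinate moves at a rate of at most $L$. Goods outside $H$ are fixed by (3.2). ⊗

**Policy Construction.**

For a positive integer $N$, define $\pi(N)$ as follows.

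*Finite depth.* Put $\alpha=\lfloor(d-1)/2\rfloor$ and $A_0=G$, and let
$$A_{j+1}=T(A_j)\quad(0\le j<\alpha),\qquad A_{j+1}=Q(A_j)\quad(\alpha\le j<d-1).$$
Then $A_{d-1}=H_d$, so every $A_j$ is sufficient. Write $e_j,f_j,g_j$ for the plans fixed for $A_j$, and put $s_j=N^{j-d}$ for $0\le j\le d$. Each execution below uses $q=\lceil L\mu N\rceil$ rounds, and a stage with an empty index range is omitted.

1. Prime to level $s_0$.
2. For $j=0,\dots,\alpha-1$, execute $s_{j+1}f_j$.
3. If $d\ge2$, execute $s_{\alpha+1}e_\alpha$.
4. For $j=\alpha-1$ down to $0$, execute $s_{j+1}g_j$.
5. For $j=\alpha+1,\dots,d-2$, execute $s_{j+1}e_j$.
6. Execute $e_{d-1}$ repeatedly, forever.

*Infinite depth.* Take $B$ from Lemma 3.5, and use $\lceil L\mu\rceil$ rounds in each execution. Prime to level $2^{-N}$. Execute $2^{j-N}e_B$ for $j=0,\dots,N-1$. Then execute $e_B$ repeatedly, forever. ⊗

Stage 2 builds nested temporary buffers, Stage 3 uses the largest of them to build a permanent one, and Stage 4 liquidates their priced contents in reverse order. In both cases the policy is eventually periodic.

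**Lemma 4.2.**

$\pi(N)$ is a policy for DP, and $S_{\pi(N)}=O(N)$.

**Proof.**

Let $d$ be finite. Since $s_{j+1}/s_j=N$ and $s_d=1$, Lemma 4.1 shows that an execution with index $j$ is feasible if it starts and ends with at least $s_j$ of every good in $A_j$. We verify this condition.

Let $z^0$ be the inventory after priming, and put $z^{j+1}=z^j+s_{j+1}v(f_j)$ for $j<\alpha$. Then $z^{j+1}\ge z^j$, and $z^j$ is at least $s_j$ on $A_j$ for $j\le\alpha$. This covers Stage 2. If $d\geq2$, it also covers Stage 3, which leads from $z^\alpha$ to $z^\alpha+w^\alpha$, where $w^\alpha\equiv s_{\alpha+1}v(e_\alpha)\ge0$.

In Stage 4, the execution with index $j$ leads from $z^{j+1}+w^{j+1}$ to $z^j+w^j$, where
$$w^j\equiv w^{j+1}+s_{j+1}v(f_j+g_j)\ge w^{j+1}.$$
Both inventories are at least $z^j$, as required.

The inventory $z^0+w^0$ after Stage 4 is at least $w^\alpha$, and hence at least $s_{\alpha+1}$ on $A_{\alpha+1}$. Each execution in Stage 5 has nonnegative net output and leaves at least $s_{j+1}$ on $A_{j+1}$. So Stage 6 starts with at least $s_{d-1}$ on $A_{d-1}$, and each of its executions preserves this. For $d=1$ the same starting condition follows directly from priming.

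If $d=\infty$, the execution of $2^{j-N}e_B$ starts with at least $2^{j-N}$ on $B$ and ends with at least $2^{j+1-N}$. The later executions start with at least 1 on $B$. So Lemma 4.1 applies again.

In both cases there are $O(N)$ steps before the periodic part. Each period has $O(N)$ steps and a fixed positive length. Summing a geometric series gives $S_{\pi(N)}=O(N)$. ⊗

**Lemma 4.3.**

Under $\pi(N)$ we have $pz(t)=O(1)$ uniformly in $t$. Further, $\varepsilon_{\pi(N)}=O(N^{-d})$ if $d<\infty$, and $\varepsilon_{\pi(N)}=O(2^{-N})$ if $d=\infty$.

**Proof.**

We estimate (3.5). After priming, $r_{\pi(N)}$ vanishes. So its contribution is $O(s_0)$ for finite depth and $O(2^{-N})$ for infinite depth. It remains to estimate $pz(t)$.

If $d=\infty$, only goods of $B=Q(B)$ move after priming. By (3.6), $pz(t)=O(2^{-N})$ throughout.

If $d=1$, then $pv(e_0)=0$, and Lemma 4.1 gives $pz(t)=O(s_0+1/q)=O(1/N)$ throughout.

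Let $2\le d<\infty$. Stages 1, 2 and 4 have total duration $O(s_\alpha)$. In Stage 3, $pv(e_\alpha)=0$, so $pz(t)$ stays within $O(s_{\alpha+1}/q)=O(s_\alpha)$ of its starting value. Thus $pz(t)=O(s_\alpha)$ during the first four stages, which together last $O(s_{\alpha+1})$. Since $2\alpha+1\le d$, their contribution to (3.5) is
$$O(s_\alpha s_{\alpha+1})=O(N^{2\alpha+1-2d})=O(N^{-d}).\tag{4.1}$$
The vector $w^0$ is a sum of net outputs of efficient plans, so $pw^0=0$. After Stage 4 only goods of $A_{\alpha+1}=Q(A_\alpha)$ move. By (3.6), $pz(t)$ then remains equal to $pz^0=O(N^{-d})$. ⊗

Lemmas 3.4, 4.2 and 4.3 now give the counterpart for DP of Theorem 4.4 of Eaves and Rothblum [1990].

**Theorem 4.4.**

$V_{DP}=V_{LP}(G)$. The policy $\pi(N)$ has no stockouts and satisfies $S_{\pi(N)}=O(N)$. Its objective value exceeds $V_{DP}$ by $O(N^{-d})$ if $d<\infty$, and by $O(2^{-N})$ if $d=\infty$. ⊗

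**Corollary 4.5.**

If every good is obtainable, then $V_{DP}=V_{LP}$. ⊗

Eaves and Rothblum [1990, Corollary 4.6] prove that $V_{LP}$ is the value of their relaxation. The relaxation therefore has the correct value when $G=M$. Section 6 shows that it can have the wrong value otherwise.

## 5. *Sensitivity with the Setup Charges and Times*

We now show that no policy improves on the orders in Theorem 4.4. For the next three lemmas, fix a policy $\pi$ for DP and write $\varepsilon=\varepsilon_\pi=V_\pi-V_{DP}$. By (3.5),
$$\int_0^2r_\pi(t)\,dt=O(\varepsilon),\qquad\int_0^2pz(t)\,dt=O(\varepsilon).\tag{5.1}$$
Choose $t^*\in[1,2]$ with $pz(t^*)=O(\varepsilon)$. The setup epochs divide $[0,t^*]$ into $N\le N_\pi$ intervals, with endpoints $0=t_0<\dots<t_N=t^*$. For $H\subseteq G$ put
$$W(H)\equiv\varepsilon+\sum_{j=1}^N\ \sum_{i\notin H}|z_i(t_j)-z_i(t_{j-1})|.$$
By Lemma 3.1, $W(G)=\varepsilon$. Fix a Lipschitz constant $\Lambda\ge1$ for $pz(\cdot)$ that depends only on the data.

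**Lemma 5.1.**

For every $H\subseteq G$:

a) if $H$ is not sufficient, then $W(H)\ge\delta$;

b) $W(T(H))=O(N\,W(H))$; and

c) $W(Q(H))=O(N\,W(H)+\sqrt{N\varepsilon})$.

**Proof.**

We apply Lemma A.1 of the Appendix to finitely many linear systems determined by the data, so its constants are uniform.

The plans $u[0,t_j]$ and $u[t_j,t^*]$ satisfy (3.1). The assignment is constant between consecutive endpoints, so each of them violates the equations (3.2) for $H$ by at most $W(H)$ in total. Also $v(u[0,t_j])=z(t_j)\ge0$. By (3.3) and (5.1),
$$c(u[0,t_j])-\gamma t_j=r(u[0,t_j])+pz(t_j)=O(\varepsilon+pz(t_j)).\tag{5.2}$$
For $j=N$ the last expression is $O(\varepsilon)$.

a) The system defining the efficient plans of $P(H)$ forces $|u|=0$. The plan $u[0,t^*]$ violates this system by $O(W(H))$. Hence $1\le t^*=O(W(H))$.

b) Consider the system in $(f,g)$ that requires $f,g\in P(H)$, $v(f)\ge0$, and efficiency of $f+g$. It forces $v_i(f)\le0$ for $i\notin T(H)$. The pair $(u[0,t_j],u[t_j,t^*])$ has sum $u[0,t^*]$ and violates the system by $O(W(H))$. Hence $0\le z_i(t_j)=O(W(H))$ for all $i\notin T(H)$ and all $j$. Summing over $i$ and $j$ proves (b).

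c) The system defining the efficient plans of $P(H)$ forces $v_i(u)\le0$ for $i\notin Q(H)$. Applying it to $u[0,t_j]$ and using (5.2) gives
$$0\le z_i(t_j)=O(W(H)+pz(t_j))\qquad(i\notin Q(H)).$$
Put $\tau_j=t_j-t_{j-1}$ and $h_j=\max\{pz(t_{j-1}),pz(t_j)\}$. The increment of $z_i$ over the $j$th interval is also at most $L\tau_j$ in absolute value. Therefore
$$|z_i(t_j)-z_i(t_{j-1})|=O(W(H)+\theta_j),\qquad\theta_j\equiv\min\{\tau_j,\ h_j/(2\Lambda)\}.\tag{5.3}$$
Consider the subinterval of $[t_{j-1},t_j]$ of length $\theta_j$ next to the endpoint at which $h_j$ is attained. On it, $pz\ge h_j/2\ge\theta_j$. So (5.1) gives $\sum_j\theta_j^2=O(\varepsilon)$, and the Cauchy–Schwarz inequality gives $\sum_j\theta_j=O(\sqrt{N\varepsilon})$. Summing (5.3) proves (c). ⊗

**Lemma 5.2.**

If $d<\infty$, then $\varepsilon_\pi\ge\delta N_\pi^{-d}$.

**Proof.**

The set $H_{d+1}=Q^\beta T^{d-\beta}G$, where $\beta=\lfloor(d+1)/2\rfloor\ge1$, is not sufficient. Start from $W(G)=\varepsilon$. Apply part (b) of Lemma 5.1 $d-\beta$ times, and then part (c) $\beta$ times. This gives
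$$W(H_{d+1})=O\big(N^d\varepsilon+N^{\beta-1}\sqrt{N\varepsilon}\big)=O\big(N^d\varepsilon+\sqrt{N^d\varepsilon}\big),$$
since $2\beta-1\le d$. By part (a), $N^d\varepsilon$ is bounded below by a positive constant. ⊗

**Lemma 5.3.**

If $V_{IP}>V_{DP}$, then $\varepsilon_\pi\ge e^{-KN_\pi}$.

**Proof.**

We may assume $\varepsilon\le1$. Let $h=pz(t_j)$. Since $z(0)=0$, we have $h\le\Lambda t_j$, and $pz\ge h/2$ on the interval of length $h/(2\Lambda)$ that ends at $t_j$. So (5.1) gives $pz(t_j)=O(\sqrt\varepsilon)$.

A nonzero efficient plan with a single block would give the feasible solution $(x,y_x/\lambda_x)$ of IP, with value $V_{DP}$. Thus, for each $x$, the system defining the efficient plans supported on block $x$ forces $|u|=0$.

The plan $u=u[t_{j-1},t_j]$ lies in $P(G)$ and has a single block. It satisfies $v(u)\ge-z(t_{j-1})$, where each coordinate of $z(t_{j-1})$ is at most $Lt_{j-1}$. It also satisfies
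$$c(u)-\gamma|u|\le r(u)+pz(t_j)=O(\sqrt\varepsilon).$$
Lemma A.1 therefore gives $t_j-t_{j-1}=O(t_{j-1}+\sqrt\varepsilon)$. Hence $t_j+\sqrt\varepsilon\le K(t_{j-1}+\sqrt\varepsilon)$ for some $K>1$. Iterating yields $1\le t^*\le K^N\sqrt\varepsilon$, which proves the lemma. ⊗

We can now state the main theorem.

**Theorem 5.4.**

Fix the data, and write $\eta=\kappa+\sigma$. Exactly one of the following cases holds. The estimates are for all sufficiently large $N$ and all sufficiently small $\eta>0$.

a) $V_{IP}=V_{DP}$. Then one stationary policy is optimal for DP and for every DP($\kappa,\sigma$), and $V(\kappa,\sigma)=V_{DP}$.

b) $V_{IP}>V_{DP}$ and $d=\infty$. Then
$$\Gamma(N)=e^{-\Theta(N)},\qquad V(\kappa,\sigma)-V_{DP}=\Theta\big(\eta\ln(1/\eta)\big).$$

c) $d<\infty$. Then
$$\Gamma(N)=\Theta(N^{-d}),\qquad V(\kappa,\sigma)-V_{DP}=\Theta\big(\eta^{d/(d+1)}\big).$$

In cases (b) and (c) the upper bounds are attained by policy construction, with a pause of length $\sigma$ inserted at each setup for DP($\kappa,\sigma$).

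**Proof.**

If $d<\infty$, Lemma 5.2 shows that no policy attains $V_{DP}$, so $V_{IP}>V_{DP}$. Thus exactly one case holds. Case (a) is immediate, because a stationary policy has no setups. In the other cases, the upper bounds on $\Gamma$ follow from Theorem 4.4, with the parameter of the construction taken to be $\lfloor N/K\rfloor$. The lower bounds follow from (2.1) and Lemmas 5.2 and 5.3.

For the upper bounds on $V(\kappa,\sigma)$, insert after each setup epoch of $\pi(N)$ a pause of length $\sigma$, with the new assignment and $y=0$. The resulting policy $\pi'$ passes through the same inventories, so it is a policy for DP($\kappa,\sigma$). Its setups are only delayed, so $S_{\pi'}\le S_{\pi(N)}=O(N)$.

Outside the pauses, the nonnegative bracket in (3.5) takes the same values as before, at times that are no earlier. This part contributes at most $\varepsilon_{\pi(N)}$. During a pause the bracket is $O(1)$, by Lemma 4.3, so the pauses contribute $O(\sigma S_{\pi'})$. Hence
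$$V_{\pi'}+\kappa S_{\pi'}-V_{DP}\le\varepsilon_{\pi(N)}+O(\eta N).$$
Take $N=\lceil\log_2(1/\eta)\rceil$ in case (b), and $N=\lceil\eta^{-1/(d+1)}\rceil$ in case (c).

For the lower bounds, let $0<\eta\le1$, and let $\pi$ be a policy for DP($\kappa,\sigma$) with finite objective. Every pair $(x,0)$ with $x\in E$ is feasible for IP. So during each interval $(t,t+\sigma]$ that follows a setup,
$$r_\pi=ax-\gamma\ge\rho(V_{IP}-V_{DP})>0.$$
These intervals are disjoint, so (3.5) gives $\varepsilon_\pi\ge\delta\sigma S_\pi$. Consequently,
$$V_\pi+\kappa S_\pi-V_{DP}\ge\delta(\varepsilon_\pi+\eta S_\pi).\tag{5.4}$$

In case (c), either $S_\pi\ge\eta^{-1/(d+1)}$, or (2.1) and Lemma 5.2 give $\varepsilon_\pi\ge\delta\eta^{d/(d+1)}$. In case (b), (2.1) and Lemma 5.3 provide $\delta_1>0$ such that, for small $\eta$, either $S_\pi\ge\delta_1\ln(1/\eta)$ or $\varepsilon_\pi\ge\sqrt\eta\ge\eta\ln(1/\eta)$. In each case (5.4) gives the required bound. ⊗

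Lemma 5.3 also settles the existence question raised by Eaves and Rothblum [1990, Sections 4 and 7].

**Corollary 5.5.**

DP has an optimal policy if and only if $V_{IP}=V_{DP}$, that is, if and only if it has a stationary one. ⊗

**Buy-Sell Example for DP($\kappa,\sigma$), the Solution:**

Since $d=1$, we have $V(\kappa,\sigma)=-2.5+\Theta(\sqrt{\kappa+\sigma})$. ⊗

## 6. *The Depth*

This section shows that the list in Theorem 5.4 cannot be shortened, and bounds the exponents that can occur with $m$ goods.

**Theorem 6.1.**

If $d$ is finite, then $d\le m$.

**Proof.**

Put $B_j=Q^jG$ and $\beta=\lfloor d/2\rfloor$. The sets $B_0,\dots,B_\beta$ contain $H_d$, so they are sufficient. By Lemma 3.5, $B_j\setminus B_{j+1}$ is nonempty for $0\le j\le\beta$. We claim that it has at least two elements when $1\le j\le\beta$. This gives $m\ge1+2\beta\ge d$.

Suppose instead that $B_j\setminus B_{j+1}=\{i\}$, and let $e=e_{B_j}$. Then $v(e)$ is at least 1 on $B_{j+1}$ and zero elsewhere. Each block $e^x$ has $r(e^x)=0$. It also has $pv(e^x)=0$, because $p$ vanishes on $B_j$ by (3.6).

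If $v_i(e^x)>0$ for some $x$, then adding a small positive multiple of $e^x$ to $e$ gives an efficient plan in $P(B_j)$ with positive output of $i$. This contradicts $i\notin Q(B_j)$. So the numbers $v_i(e^x)$ are nonpositive, and since they sum to zero, they all vanish. Thus $e\in P(B_{j+1})$. It follows that $B_{j+1}$ is sufficient and $Q(B_{j+1})=B_{j+1}$, contrary to Lemma 3.5. ⊗

The following examples have one operator: $E$ consists of the unit vectors, $C$ is the identity, and $a=0$. Costs and quantities are per unit time at full rate.

**Cascade Example with Depth $\ell$:**

There are goods $j$ and $j'$ at each level $j=1,\dots,\ell$. Activity $F_j$ converts one unit of $j$ into one of $j'$. Activity $R_j$ converts it back and, if $j<\ell$, also yields one unit of good $j+1$. Each of these activities costs $-1/2$. A further activity supplies good 1 at cost zero. (The case $\ell=1$ resembles Example 1 of Mousa, Schewe and Wojtczak [2017].)

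All goods are obtainable and $\gamma=-1/2$. A plan is efficient exactly when it has nonnegative net output and spends all its time running the $F_j$ and $R_j$ at full rate. Let $J_j$ be the set of goods at levels $j$ and higher, with $J_{\ell+1}=\emptyset$.

A part of an efficient plan in $P(J_j)$ uses only $F_i$ and $R_i$ with $i\ge j$. It conserves the combined stock of $j$ and $j'$, so $T(J_j)\subseteq J_{j+1}$. For $j\le i<\ell$, the plans $F_i+R_i$ and $F_i+R_i+F_{i+1}$ are efficient, and they produce $i+1$ and $(i+1)'$, respectively. Hence $Q(J_j)=T(J_j)=J_{j+1}$, and $H_j=J_j$ for $j\le\ell+1$. The plan $F_\ell+R_\ell$ shows that $J_\ell$ is sufficient, while the empty set is not. So $d=\ell$. ⊗

**Cascade Example with Depth $m=2\ell-1$:**

Delete good 1 and its supply activity. Let $F_1$ now buy $1'$ at cost 1, and let $R_1$ consume $1'$ at cost $-2$, still yielding good 2 if $\ell>1$. For $\ell=1$ this is the Buy-Sell Example.

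All goods remain obtainable. With price $3/2$ on $1'$ and zero on the other goods, every activity has $c-pv=-1/2$. Thus $\gamma=-1/2$, and the efficient plans are the full-rate plans with $v\ge0$ and $v_{1'}=0$. So $Q(G)=J_2$, and $Q(J_j)=J_{j+1}$ for $2\le j\le\ell$, as before.

The choice $f=F_1$, $g=R_1$ now shows that $T(G)=G$. Therefore $H_j=Q^{\lfloor j/2\rfloor}G$, which is sufficient exactly when $\lfloor j/2\rfloor\le\ell-1$. Hence $d=2\ell-1=m$, and Theorem 6.1 is sharp for every odd $m$. ⊗

In both cascades, exactly $\ell$ applications of $Q$ are needed to reach an insufficient set. Their different depths show that $T$ cannot be dispensed with.

**Growth Example:**

There are two goods. One activity converts a unit of good 1 into two units of good 2, and another converts a unit of good 2 into two units of good 1. Each costs $-1$. A third supplies good 1 at cost zero. Then $Q(G)=G=M$ and $V_{DP}=-1/\rho<0=V_{IP}$, so case (b) holds.

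If the third activity is removed, then $G=\emptyset$ and $V_{DP}=V_{IP}=0$, so case (a) holds. The value $V_{LP}$ remains $-1/\rho$. ⊗

## 7. *Remarks and Extensions*

Suppose that the data are rational and $E$ is listed explicitly. Testing whether a good has a witness takes $|E|$ linear programs, as does solving IP. Once $\gamma$ is known, each of $Q(H)$ and $T(H)$ takes $m$ linear feasibility problems. By Theorem 6.1, only $H_1,\dots,H_{m+1}$ need be tested for sufficiency. Thus $V_{DP}$, the depth, and the applicable case of Theorem 5.4 are computable in polynomial time.

Eaves and Rothblum solve their relaxation in polynomial time even when $E$ is given implicitly by a unimodular system. Corollary 4.5 carries this over to the value of DP when all goods are known to be obtainable. Unless P = NP, it does not carry over in general.

**Theorem 7.1.**

If $E$ is given as the set of extreme points of a totally unimodular system, then deciding whether $V_{DP}<0$ is NP-hard.

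**Proof.**

Take a satisfiability instance with $\nu$ variables. Introduce a token good, and one good for each clause. For each literal, introduce an activity of cost zero that consumes one token and produces one unit of each clause containing the literal. An assembly activity of cost $-1$ consumes one unit of every clause and produces $\nu$ tokens.

Let $C$ be the identity and $a=0$. Each assignment operates the assembly activity and exactly one literal of each variable. These assignments are the extreme points of a product of simplices, which has a totally unimodular description.

If the instance is satisfiable, running a satisfying assignment at full rates gives a stationary policy of value $-1/\rho$. Otherwise, let $x\in E$, $0\le y\le x$ and $Dy\ge0$. Some clause is not produced, so assembly has rate zero. The token constraint then forces $y=0$. Hence $G=\emptyset$ and $V_{LP}(\emptyset)=0$, and Theorem 4.4 gives $V_{DP}=0$. ⊗

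Theorem 5.4 gives orders of magnitude for fixed data. It does not determine the leading constants, nor an optimal policy for given positive $\kappa$ and $\sigma$. The assumption of zero initial inventory is used in Lemmas 3.1 and 3.4. With positive initial stock the convexified problem need not have a stationary solution, and we do not know which exponents can then occur.

## Appendix

The lower bounds use the following consequence of Farkas' lemma, a simple form of the error bound of Hoffman [1952]. The *violation* of a system $A\xi\le0$ at a point $\xi$ is $\sum_l\max\{(A\xi)_l,0\}$. An equation is treated as two inequalities.

**Lemma A.1.**

Let $\varphi$ be a linear function with $\varphi(\xi)\le0$ whenever $A\xi\le0$. There is a constant $K$, depending only on $A$ and $\varphi$, such that for every $\xi$ the value $\varphi(\xi)$ is at most $K$ times the violation at $\xi$.

**Proof.**

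By Farkas' lemma, $\varphi(\xi)=\omega A\xi$ for some row vector $\omega\ge0$. Take $K\ge\max_l\omega_l$. ⊗
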